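\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\runin}[1]{\bigskip\noindent\textit{#1}.}

\title{Rigidity of optimal erasure simulation\\ above erasure probability one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $k$ quantum systems be encoded jointly into carriers that are erased
independently with probability $t$, where $1/2<t<1$. By the recently proved
erasure-simulation theorem, no system can be recovered with vanishing error and
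probability above $1-t$. If every system attains this probability, how can the
recovery events be correlated? We determine all the possibilities, for every $k$
and every system dimension. They are exactly the distributions obtained by
sorting the systems into bundles at random and sending each bundle on its own
carrier. In particular, optimal recovery events are never negatively correlated.
It follows that for $k\geq3$ the erasure channel with $t=1-1/k$ cannot simulate
all $k$-extendible channels. The classification fails at $t=1/2$.
\end{abstract}

\runin{Introduction}
No-cloning limits how often quantum information can be rescued from a very noisy
channel. Let $\cE_t$ be the channel that replaces its input by an orthogonal flag
$|e\rangle$ with probability $t$ and transmits it otherwise. It \emph{simulates}
a channel $\mathcal N$ if there are encoders $\mathcal A_j$ and decoders
$\mathcal D_j$ with
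$\mathcal D_j\cE_t^{\otimes n_j}\mathcal A_j\to\mathcal N$ in diamond norm. The
inputs of $\cE_t$ are called carriers. Their dimensions are finite and may grow
with $j$.

Hastings conjectured that for $t\geq1/2$ the channel $\cE_t$ simulates no $\cE_r$
with $r<t$~\cite{Hastings}. Alhejji, Lordi, Baraskar, Shlosberg, and
Knill~\cite{ALBSK} and, independently, Ahmed and Smith~\cite{AS} proved this
erasure-simulation theorem using the Lov\'asz number of the Kneser graph.
Castro-Landolt, Ahmed, and Smith then showed that the optimal entanglement
fidelity for a $K$-dimensional system is $1-t+t/K$ when
$1/2\leq t<1$~\cite{CAS}. These results concern the recovery of one system.

In this Letter we consider $k$ systems, labeled by $[k]=\{1,\dots,k\}$, each of
dimension $K\geq2$. A distribution $\nu$ on the subsets of $[k]$ defines the
correlated erasure channel
\[
 \cE_\nu(\rho)=\sum_{I\subseteq[k]}\nu(I)\,
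 \tr_{I^c}(\rho)\otimes|e\rangle\langle e|^{\otimes I^c},
\]
which delivers the systems in $I$ and erases the rest. If $\cE_t$ simulates
$\cE_\nu$ and $t\geq1/2$, then each system is delivered with probability at most
$1-t$. This leaves the correlations undetermined. For example, three qubits sent
through $\cE_{2/3}$ yield one delivered qubit on average. Can a code deliver
exactly one of them every time?

There is a simple way to produce correlations. Given a partition $\pi$ of $[k]$,
send each block on its own carrier. The blocks then arrive independently with
probability $p=1-t$. Write $\nu_{\pi,p}$ for the resulting distribution, and
$\cB_k(p)$ for the convex hull of the $\nu_{\pi,p}$ over all partitions $\pi$.
The members of this polytope are the generalized divide and color models of Steif
and Tykesson~\cite{ST}. We prove that codes with optimal delivery probabilities
produce nothing else.

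\begin{theorem}\label{thm:main}
Let $1/2<t<1$, $k\geq1$, and $K\geq2$. Suppose that $\nu$ delivers each system
with probability at least $1-t$. Then $\cE_t$ simulates $\cE_\nu$ if and only if
$\nu\in\cB_k(1-t)$. When simulation is possible, qubit carriers suffice.
\end{theorem}

The case $k=1$ is the erasure-simulation theorem for these values of $t$. For
every $k\geq2$ there are further constraints, and they answer the question above
in the negative. We also prove a finite-length version with an error bound
(Theorem~\ref{thm:finite}), and we extend the impossibility result to long codes
in which the number of erasures is fixed (Theorem~\ref{thm:limit}).

Our starting point is the no-cloning estimate of Refs.~\cite{ALBSK,AS}. We combine
it with a spectral stability argument of the kind used by Friedgut for
intersecting families~\cite{Friedgut}. This treats the systems one at a time. The
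main work is to assign locations to all the systems at once, although decoders on
overlapping carrier sets need not commute and, for $t<2/3$, only two decoders fit
side by side. We do so by moving operators from one carrier set to another, an
idea borrowed from the theory of localized charges of Doplicher, Haag, and
Roberts~\cite{DHR}. Classical relatives of our results include Kleitman's bound
on unions of intersecting families~\cite{Kleitman} and the obstructions to
one-way oblivious transfer over erasure channels found by Garg et
al.~\cite{GIKOS}.

\runin{Basic properties of $\cB_k(p)$}
If $\nu$ is the average of $\nu_{\pi,p}$ over a random partition and $I$ has
distribution $\nu$, then $\Pr(a\in I)=p$ for all $a$, and
\begin{align}\label{eq:corr}
 \Pr(a,b\in I)=p^2+p(1-p)\Pr(a\text{ and }b\text{ share a block}),
 \qquad \nu(\varnothing)\geq(1-p)^k .
\end{align}
Thus deliveries are never negatively correlated, and pairwise independent
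deliveries are mutually independent.

Every $\nu\in\cB_k(1-t)$ can be simulated. With large carriers, the encoder
samples $\pi$ and sends each block, together with the list of its members, on a
separate carrier. A carrier of dimension $d$ can in turn be simulated by qubits
with a single-excitation code, similar to those in Refs.~\cite{AS,CAS}. Take $d$
groups of $m$ qubits. Encode $|i\rangle$ as the uniform superposition of the
strings that have a single $1$, located in group $i$. Let $m_*$ be the smallest
number of survivors in a group. The decoder keeps $m_*$ survivors from each group
and tests whether they contain the excitation. This happens with probability
$m_*/m$, whatever the input, and the input is then recovered exactly. Otherwise
the decoder outputs the flag. Since $\E m_*/m\to1-t$ as $m\to\infty$, this proves
the ``if'' part of Theorem~\ref{thm:main}.

The hypothesis $t>1/2$ is needed. For $t=1/2$, put systems $1,2,3$ on three
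separate carriers, and share system $4$ among the same carriers so that any two
recover it~\cite{CGL}. Each system is delivered with probability $1/2$. Suppose
that the distribution were in $\cB_4(1/2)$. By Eq.~\eqref{eq:corr}, systems
$1,2,3$ would always lie in different blocks. Since $\Pr(a,4\in I)=3/8$ for
$a\leq3$, each of them would share a block with system $4$ with probability
$1/2$. Three disjoint events cannot all have probability $1/2$.

\runin{No-cloning constraints on optimal codes}
Let $1\leq s<n/2$. An \emph{$(n,s)$ scheme} consists of an encoder into $n$
carriers and, for each $s$-set $S\subseteq[n]$, a decoder from the carriers in $S$
to $k$ outputs, each with state space $\mathbb C^K\oplus\mathbb C|e\rangle$. The
\emph{channel of the scheme} is obtained by choosing $S$ uniformly at random.

Maximally entangle each input with its own reference, encode, and purify. Attach
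ancillas to the carriers so that each decoder is a unitary on its carriers
followed by a partial trace. Call the resulting unit vector $\Psi$. Conjugating by
the unitary for $S$, let $P_S^a$ be the projector testing that output $a$ is not
flagged. Let $F_S^a\leq P_S^a$ be the projector onto the original maximally
entangled state of output $a$ and reference $a$. Then
\begin{align}\label{eq:comm}
 P_S^aP_T^b=P_T^bP_S^a\quad\text{if }S=T\text{ or }S\cap T=\varnothing .
\end{align}
Let $\nu_S$ be the distribution of the set of unflagged outputs of decoder $S$.
Define the recovery probabilities, the errors, and the \emph{defect} by
\[
 q_a=\E_S\langle\Psi,P_S^a\Psi\rangle,\qquad
 \varepsilon_a=\E_S\langle\Psi,(P_S^a-F_S^a)\Psi\rangle,\qquad
 \Delta=\max_a\big(\max\{s/n-q_a,0\}+\varepsilon_a\big).
\]
The Lov\'asz bound of Refs.~\cite{ALBSK,AS} says that $q_a\leq s/n$ when
$\varepsilon_a=0$. So $\Delta=0$ means that every system is recovered perfectly
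and attains this bound. The next lemma shows that $P_S^a\Psi$ is nearly additive
in $S$ when the defect is small. For vectors $v_i^a$ we write
$v^a(V)=\sum_{i\in V}v_i^a$.

\begin{lemma}\label{lem:linear}
Put $p=s/n$ and $\eta^2=8\Delta/(p(1-2p))$. There are vectors $v_i^a$ with
$v^a([n])=\Psi$ such that, for every $a$ and a uniformly random pair of disjoint
$s$-sets $S,T$,
\[
 \E\|P_S^a\Psi-v^a(S)\|^2\leq\eta^2,\qquad \E\|P_S^aP_T^a\Psi\|^2\leq\eta^2 .
\]
\end{lemma}

\begin{proof}
Fix $a$ and drop it from the notation. For disjoint $S,T$, monogamy of
entanglement gives $F_S+F_T\leq1+1/K\leq3/2$~\cite[Lem.~2]{ALBSK}. The projector
$P_SP_T$ commutes with $F_S$ and $F_T$, so
\[
 \tfrac12P_SP_T\leq P_SP_T(2-F_S-F_T)\leq(P_S-F_S)+(P_T-F_T).
\]
Hence $\E\|P_SP_T\Psi\|^2\leq4\varepsilon\leq\eta^2$.

On functions of an $s$-set, the operator that averages over disjoint $s$-sets has
the eigenvalues
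\[
 \theta_j=(-1)^j\prod_{i=0}^{j-1}\frac{s-i}{n-s-i},\qquad 0\leq j\leq s .
\]
The eigenspace of $\theta_0$ consists of the constants, and that of $\theta_1$
consists of the functions $S\mapsto\sum_{i\in S}b_i$ with
$\sum_ib_i=0$~\cite{Lovasz,GM}. The number $p+(1-p)\theta_j$ equals $1$ for $j=0$
and $0$ for $j=1$. For $j\geq2$ it is at least $p-p^3/(1-p)^2\geq p(1-2p)$.

Decompose $f(S)=P_S\Psi$ into eigencomponents $f_j$, with norms taken in mean
square over $S$. We have $\sum_j\|f_j\|^2=q=\langle\Psi,f_0\rangle$ and
$\sum_j\theta_j\|f_j\|^2=\E\|P_SP_T\Psi\|^2\leq4\varepsilon$. Therefore
\[
 \|f_0-q\Psi\|^2+p(1-2p)\sum_{j\geq2}\|f_j\|^2\leq q(p-q)+4\varepsilon\leq4\Delta .
\]
The left side is nonnegative, which together with $p-q\leq\Delta$ gives
$|q-p|\leq4\Delta/p$. Write $f_1(S)=\sum_{i\in S}b_i$ with $\sum_ib_i=0$, and set
$v_i=b_i+\Psi/n$. Then
\[
 \E\|f(S)-v(S)\|^2=(q-p)^2+\|f_0-q\Psi\|^2+\sum_{j\geq2}\|f_j\|^2\leq\eta^2 .
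 \qedhere
\]
\end{proof}

\runin{New constraints on optimal codes}
The following proposition turns additivity for each system into a joint
distribution of locations. To keep its constant bounded as $n$ grows, we resolve
locations only at a scale $\ell$. A \emph{cell} is a set $C\subseteq[n]$ with
$\ell\leq|C|<2\ell$.

\begin{proposition}\label{prop:rigid}
Let $k,\ell,s,n,M$ be positive integers with $n\leq M\ell$ and
$n-2s\geq(4k+5)\ell$, and with $\ell=1$ or $s\geq7\ell$. Let $\Psi$ be a unit
vector, let $P_S^a$ be projectors satisfying Eq.~\eqref{eq:comm}, and let $v_i^a$
be vectors with $v^a([n])=\Psi$. Suppose that $0\leq\eta\leq1$ and that, for all
$a\in[k]$ and all disjoint $s$-sets $S,T$,
\begin{align}\label{eq:hyp}
 \|P_S^a\Psi-v^a(S)\|\leq\eta,\qquad\|P_S^aP_T^a\Psi\|\leq\eta .
\end{align}
Then for each partition $\cP$ of $[n]$ into cells there is a random map
$x:[k]\to\cP$ such that
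\begin{align}
 \Big|\Big\langle\Psi,\prod_{a\in I}P_S^a\Psi\Big\rangle
   -\Pr(x_a\subseteq S\text{ for all }a\in I)\Big|&\leq c\eta,\label{eq:joint}\\
 \big|\langle\Psi,v^a(C)\rangle-\Pr(x_a=C)\big|&\leq c\eta\label{eq:marg}
\end{align}
for all $I\subseteq[k]$, $a\in[k]$, $C\in\cP$, and all $s$-sets $S$ that are
unions of cells of $\cP$. The constant $c$ depends only on $k$ and $M$.
\end{proposition}

The proof is in the Supplemental Material. It splits $\Psi$ into nearly
orthogonal branches, one for each value of $x$. Taking $\ell=1$ describes the
recovery statistics of codes that nearly attain the Lov\'asz bound.

\begin{theorem}\label{thm:finite}
Let $n-2s\geq4k+5$. For every $(n,s)$ scheme of defect $\Delta$ there is a random
placement $x:[k]\to[n]$ such that, for every $s$-set $S$, the distribution $\nu_S$
is within $c\sqrt\Delta$ in total variation of the distribution of
$\{a:x_a\in S\}$. The constant $c$ depends only on $n$ and $k$.
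\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linear}, Eq.~\eqref{eq:hyp} holds with $\binom ns\eta$ in place
of $\eta$. If this number exceeds $1$, the claim holds for a large enough $c$.
Otherwise apply Proposition~\ref{prop:rigid} with $\ell=1$ and $M=n$, and use
inclusion--exclusion in Eq.~\eqref{eq:joint}.
\end{proof}

\runin{Proof of the classification}
We first treat a fixed number of surviving carriers.

\begin{theorem}\label{thm:limit}
Let $n_j\to\infty$ and $s_j/n_j\to p\in(0,1/2)$. Suppose that the channels of a
sequence of $(n_j,s_j)$ schemes converge to $\cE_\nu$, and that $\nu$ delivers each
system with probability at least $p$. Then $\nu\in\cB_k(p)$.
\end{theorem}

\begin{proof}
We suppress $j$. Convergence gives $\Delta\to0$ and $\bar\nu:=\E_S\nu_S\to\nu$.
Hence $\eta\to0$ in Lemma~\ref{lem:linear}. Take direct sums over all
permutations $\sigma$ of $[n]$, replacing $\Psi$, $P_S^a$, and $v_i^a$ by
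\[
 \frac1{\sqrt{n!}}\bigoplus_\sigma\Psi,\qquad
 \bigoplus_\sigma P^a_{\sigma(S)},\qquad
 \frac1{\sqrt{n!}}\bigoplus_\sigma v^a_{\sigma(i)} .
\]
This preserves Eq.~\eqref{eq:comm} and turns the averaged bounds of the lemma into
Eq.~\eqref{eq:hyp}. Moreover, every $S$ now has outcome distribution $\bar\nu$,
and $\langle\Psi,v^a(C)\rangle=|C|/n$.

Fix an integer $L\geq7$ with $L(1-2p)/p>4k+5$, and put $\ell=\lfloor s/L\rfloor$.
For large $j$, Proposition~\ref{prop:rigid} applies with $M=\lceil L/p\rceil+1$.
Partition $[n]$ into a cell $C_{\rm in}$ of size $s-(L-1)\ell$, some number $m$ of
\emph{regular} cells of size $\ell$, and one more cell $C_{\rm out}$. Then
$m=L/p+O(1)$. Let $x$ be the random map for this partition.

Independently of $x$, let $S$ be the union of $C_{\rm in}$ and $L-1$ regular cells
chosen uniformly without replacement. By Eq.~\eqref{eq:joint}, the distribution of
$\{a:x_a\subseteq S\}$ is within $o(1)$ of $\bar\nu$ as $j\to\infty$. By
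Eq.~\eqref{eq:marg}, all the $x_a$ are regular except with probability
$O(1/L)+o(1)$. For any fixed collection of at most $k$ regular cells, the events
that they lie in $S$ are within $O(1/L)$ in total variation of independent events
of probability $p$. The implied constants depend only on $k$ and $p$.

Let $\pi$ be the partition of $[k]$ into the level sets of $x$. We have shown that
$\bar\nu$ is within $O(1/L)+o(1)$ of $\E\,\nu_{\pi,p}\in\cB_k(p)$. Let
$j\to\infty$ and then $L\to\infty$. Since $\cB_k(p)$ is closed, it contains $\nu$.
\end{proof}

Now take any code for $\cE_t^{\otimes m}$ with $1/2<t<1$. Pad it to length $n$
with carriers that the decoder ignores, and let a uniformly random set of
$s=\lfloor(1-t)n\rfloor$ carriers survive. As $n\to\infty$, the erasure pattern on
the original $m$ carriers converges to the independent one. Thus the channel of
this $(n,s)$ scheme converges to the channel produced by the code. By a diagonal
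argument, a simulation of $\cE_\nu$ by $\cE_t$ gives a sequence of schemes as in
Theorem~\ref{thm:limit}, with $p=1-t$. This proves the ``only if'' part of
Theorem~\ref{thm:main}.

\runin{Consequences for extendible channels}
In the terminology of Ahmed and Smith~\cite{AS}, a channel is
\emph{$(n-s,s)$-extendible} if there is a state of the reference and $n$ carriers
from any $s$ of which its Choi state can be recovered. For a channel $\cE_\nu$ and
$s<n/2$, this state is the Choi state of an encoder, so it gives an $(n,s)$ scheme
with channel $\cE_\nu$. The case $s=1$ is ordinary $n$-extendibility.

Let $\cR_k$ be the channel that delivers exactly one of the $k$ systems, chosen
uniformly. It is $k$-extendible, because the systems can be handed to $k$
receivers in random order. By Hastings's no-cloning argument~\cite{Hastings}, it
therefore simulates the same single-system erasure channels as $\cE_{1-1/k}$.
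Nevertheless, it is strictly more powerful when $k\geq3$.

\begin{corollary}
Let $k\geq3$.
\begin{enumerate}
\item[(a)] There is $\gamma>0$ such that no $\cE_t$ with $t\geq1-1/k-\gamma$
simulates $\cR_k$.
\item[(b)] Although $\cR_k$ is $(k-1,1)$-extendible, it is not
$(j(k-1),j)$-extendible for any integer $j\geq17$. Thus fractional extendibility
depends on more than the ratio of its two parameters.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Otherwise, since a decoder can add erasures, $\cE_t$ simulates $\cR_k$ for all
$t<1-1/k$. Padding as above gives schemes with $n\to\infty$ and $s/n\to1/k$ whose
channels converge to $\cR_k$. But $\cR_k$ has $\nu(\varnothing)=0$, contrary to
Theorem~\ref{thm:limit} and Eq.~\eqref{eq:corr}.

(b) An extension gives a $(jk,j)$ scheme with $\Delta=0$, and $j(k-2)\geq4k+5$. By
Theorem~\ref{thm:finite}, some placement $x$ puts exactly one system in every
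$j$-set. Yet some $j$-set contains both $x_1$ and $x_2$.
\end{proof}

\runin{Concluding remarks}
For $1/2<t<1$, Theorem~\ref{thm:main} constrains every simulable $\cE_\nu$: the
restriction of $\nu$ to the systems delivered with probability $1-t$ must be a
divide and color model. It does not determine which correlations are possible
when the delivery probabilities are smaller. Is $\nu(\varnothing)\geq t^k$ true
for all simulable $\cE_\nu$? The endpoint $t=1/2$ is also left open, since our
proof needs spare carriers beyond two disjoint decoding sets. In particular, we do
not know whether $\cE_{1/2}$ simulates $\cR_2$.

\clearpage
\section*{Supplemental Material: Proof of Proposition~\ref{prop:rigid}}

Throughout, implied constants depend only on $k$ and $M$. For vectors or numbers,
$y\approx y'$ means $\|y-y'\|=O(\eta)$. Apart from averages, every sum to which we
apply this relation has $O(1)$ terms, and every induction has $O(1)$ steps. For
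$\eta=0$ all the relations below are equalities. Put
\[
 u=s+2\ell,\qquad w=s+3\ell,\qquad h=4k\ell,
 \qquad\text{so that}\qquad n\geq u+w+h .
\]

An operator is \emph{supported on} $V\subseteq[n]$ if it lies in the unital algebra
generated by the $P_S^a$ with $S\subseteq V$. Operators with disjoint supports
commute. For $s\leq|V|\leq u$ define
\[
 X_V^a=\frac{|V|}{s}\,\E_{S\subseteq V}P_S^a ,
\]
where $S$ is a uniformly random $s$-subset of $V$. This operator is self-adjoint,
is supported on $V$, and has norm at most $3$. It equals $P_V^a$ when $|V|=s$.
Averaging Eq.~\eqref{eq:hyp} gives
\begin{align}\label{eq:X}
 X_V^a\Psi\approx v^a(V),\qquad
 X_V^aX_{V'}^a\Psi\approx0\quad\text{if }V\cap V'=\varnothing .
\end{align}

\runin{Moving operators}
A \emph{piece} is a set of at most $2\ell$ carriers. A \emph{window} of a piece is
a $u$-set containing it. A vector $\xi$ is \emph{localized at} the piece $C$ if,
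for every window $U$ of $C$, there is an operator $Y$ supported on $U$ with
$\|Y\|=O(1)$ and $Y\Psi\approx\xi$. We say that $Y$ \emph{represents} $\xi$. The
vector $\Psi$ is localized at every piece. By Eq.~\eqref{eq:X}, $v^a(C)$ is
localized at $C$, with the self-adjoint representatives
\begin{align}\label{eq:rep}
 X_U^a-X_{U\setminus C}^a .
\end{align}
A vector $\phi$ of norm $O(1)$ is \emph{quiet outside} $\Lambda\subseteq[n]$ if
\[
 \|Z\phi\|=O\big(\|Z\Psi\|+\eta\|Z\|\big)
\]
for every operator $Z$ supported on a set of at most $w$ carriers disjoint from
$\Lambda$. In words, $\phi$ obeys the local relations of $\Psi$ away from
$\Lambda$. The vector $\Psi$ is quiet outside $\varnothing$.

\begin{lemma}\label{lem:move}
Let $\xi$ be localized at $C$ and let $\phi$ be quiet outside $\Lambda$, where
$C\cap\Lambda=\varnothing$ and $|\Lambda|\leq h$. Define $\xi*\phi=Y\phi$, where
$Y$ represents $\xi$ on a window disjoint from $\Lambda$.
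\begin{enumerate}
\item[(a)] Up to $\approx$, the vector $\xi*\phi$ is independent of the window and
of $Y$.
\item[(b)] The vector $\xi*\phi$ is quiet outside $\Lambda\cup C$.
\item[(c)] If $\xi'$ is localized at a piece $C'$ disjoint from $\Lambda\cup C$ and
$|\Lambda\cup C\cup C'|\leq h$, then $\xi*(\xi'*\phi)\approx\xi'*(\xi*\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y,Y'$ represent $\xi$ on windows $U,U'$ disjoint from $\Lambda$. If
$|U\cup U'|\leq w$, apply the quietness of $\phi$ to $Z=Y-Y'$. In general, pass from
$U$ to $U'$ by exchanging at most $\ell$ carriers of $U\setminus U'$ at a time for
carriers of $U'\setminus U$. This takes at most $M$ steps, and every intermediate
set is a window of $C$ disjoint from $\Lambda$.

(b) Let $Z$ be supported on a set $W$ disjoint from $\Lambda\cup C$, with
$|W|\leq w$. Since $n-w-h\geq u$, we can choose the window of $Y$ disjoint from
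$W\cup\Lambda$. Then $ZY\phi=YZ\phi$. The claim follows from (a) and the quietness
of $\phi$.

(c) Since $n-h\geq2u$, the pieces $C$ and $C'$ have disjoint windows outside
$\Lambda$. Representatives on these windows commute.
\end{proof}

By (a), the product $*$ is bilinear up to $\approx$, and $\xi\approx0$ implies
$\xi*\phi\approx0$. Also $\xi*\Psi\approx\xi$, so a vector localized at $C$ is
quiet outside $C$.

\runin{Testing a location from outside}
Let $\phi$ be quiet outside $\Lambda$, with $|\Lambda|\leq h$. For
$V\subseteq\Lambda^c$, partition $V$ into $O(1)$ pieces $D$ and put
\[
 N_V^a\phi=\sum_Dv^a(D)*\phi,\qquad
 H_\Lambda^a\phi=\phi-N_{\Lambda^c}^a\phi .
\]
Informally, $H_\Lambda^a$ tests that system $a$ is in $\Lambda$ by checking that it
is nowhere else. A window of a piece is a window of each of its subsets. Hence
subdividing a piece does not change $N_V^a\phi$, up to $\approx$. By passing to a
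common refinement, we see that $N_V^a\phi$ is independent of the partition and
additive in $V$, up to $\approx$. Furthermore,
\begin{align}\label{eq:NX}
 N_V^a\phi\approx X_V^a\phi\qquad\text{if }s\leq|V|\leq u .
\end{align}
To check this, extend $V$ to a $u$-set $U$ disjoint from $\Lambda$ and apply
quietness to $Z=X_V^a-\sum_D(X_U^a-X^a_{U\setminus D})$, which satisfies
$Z\Psi\approx0$.

Once the partition and the representatives~\eqref{eq:rep} are fixed, $H_\Lambda^a$
is a linear operator of norm $O(1)$, so it respects $\approx$. Since
$v^a([n])=\Psi$, we have $H_\varnothing^a\Psi\approx0$ and
$H_C^a\Psi\approx v^a(C)$. The next lemma shows that the test can be repeated at a
piece where another system has already been found.

\begin{lemma}\label{lem:leibniz}
If $\xi$ is localized at $C$, then so is $H_C^a\xi$. If also $\phi$ and
$H_\Lambda^a\phi$ are quiet outside $\Lambda$, where $C\cap\Lambda=\varnothing$ and
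$|\Lambda\cup C|\leq h$, then
\begin{align}\label{eq:leibniz}
 H_{\Lambda\cup C}^a(\xi*\phi)\approx(H_C^a\xi)*\phi+\xi*(H_\Lambda^a\phi).
\end{align}
\end{lemma}

\begin{proof}
Let $Y$ represent $\xi$ on any window $U$ disjoint from $\Lambda$, and put
$V=(\Lambda\cup U)^c$. Since $|V|\geq u$, each piece of $V$ has a window inside $V$.
Representatives on these windows commute with $Y$, so
$N_V^aY\phi\approx YN_V^a\phi$. The set $(\Lambda\cup C)^c$ is the disjoint union of
$V$ and $U\setminus C$, while $\Lambda^c$ is the disjoint union of $V$ and $U$. Two
applications of Eq.~\eqref{eq:NX} give
\begin{align*}
 H^a_{\Lambda\cup C}Y\phi
 &\approx Y\phi-X^a_{U\setminus C}Y\phi-YN_V^a\phi\\
 &\approx\big(YX_U^a-X^a_{U\setminus C}Y\big)\phi+YH_\Lambda^a\phi .
\end{align*}
First take $\Lambda=\varnothing$ and $\phi=\Psi$. Then the last term is $\approx0$,
so $YX_U^a-X^a_{U\setminus C}Y$ represents $H_C^a\xi$ on the arbitrary window $U$.
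This proves the first claim. For general $\phi$, the displayed relation now reads
as Eq.~\eqref{eq:leibniz}.
\end{proof}

\runin{Vectors indexed by polynomials}
Introduce a variable $z_C^a$ for each cell $C$ and each $a\in[k]$. In any one
expression, distinct cells are required to be disjoint. Variables at distinct
cells commute. For now, variables at the same cell do not.

Let $g$ be a monomial of degree at most $2k$ whose cells are $C_1,\dots,C_m$. Their
union $\Lambda(g)$ has at most $h$ elements. If the factor of $g$ at the cell $C$ is
$z_C^{a_1}\cdots z_C^{a_r}$, put $\xi_C=H_C^{a_1}\cdots H_C^{a_r}\Psi$, which is
localized at $C$ by Lemma~\ref{lem:leibniz}. Define
\[
 [g]=\xi_{C_1}*\big(\xi_{C_2}*\cdots*(\xi_{C_m}*\Psi)\big),\qquad[1]=\Psi .
\]
By Lemma~\ref{lem:move}, $[g]$ is quiet outside $\Lambda(g)$ and, up to $\approx$,
is independent of the order of the cells and of all other choices. Fix these
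choices for each monomial and extend $[\,\cdot\,]$ linearly. For a set $V$
partitioned into cells, write $z_V^a$ for the sum of $z_C^a$ over its cells.

Every set of at least $\ell$ carriers can be partitioned into cells. Each family of
disjoint cells used below either covers $[n]$ or covers at most $s+h$ carriers. We
may therefore always complete it to a partition of $[n]$ into at most $M$ cells.

Suppose that $\deg g<2k$. Induction on the number of cells, using
Eq.~\eqref{eq:leibniz}, shows that
\[
 H^a_{\Lambda(g)}[g]\approx\sum_{C\subseteq\Lambda(g)}[z_C^ag].
\]
The right side is quiet outside $\Lambda(g)$, as the next inductive step requires.
For a cell $C$ disjoint from $\Lambda(g)$, the definition gives
\begin{align}\label{eq:fresh}
 [z_C^ag]\approx v^a(C)*[g].
\end{align}
Adding these relations over the cells of a partition of $[n]$ yields
\begin{align}\label{eq:total}
 [z_{[n]}^a\,g]\approx[g].
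\end{align}

Next let $S$ be an $s$-set, partitioned into cells and disjoint from $\Lambda(g)$.
We claim that
\begin{align}\label{eq:decoder}
 [z_S^{a_1}\cdots z_S^{a_r}g]\approx P_S^{a_1}\cdots P_S^{a_r}[g]
 \qquad\text{if }r+\deg g\leq2k .
\end{align}
The case $r=1$ follows from Eqs.~\eqref{eq:fresh} and~\eqref{eq:NX}. For $r>1$, put
$f=z_S^{a_2}\cdots z_S^{a_r}$. Equation~\eqref{eq:total} and induction on $r$ give
\[
 [z_S^{a_1}fg]\approx[(1-z_{S^c}^{a_1})fg]=[f(1-z_{S^c}^{a_1})g]
 \approx P_S^{a_2}\cdots P_S^{a_r}[(1-z_{S^c}^{a_1})g].
\]
Here $[(1-z_{S^c}^{a_1})g]\approx[z_S^{a_1}g]\approx P_S^{a_1}[g]$. Since the
$P_S^a$ commute, the claim follows.

\runin{From decoding sets to cells}
Equation~\eqref{eq:decoder} shows that the sums $z_S^a$ behave like commuting
self-adjoint operators. The next lemma lets us transfer both properties to the
individual variables.

\begin{lemma}\label{lem:cancel}
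Let $|\Lambda|\leq h$, and let $\delta$ assign a vector or a number to each cell
disjoint from $\Lambda$. Suppose that $\sum_C\delta(C)\approx0$ for every partition
of an $s$-subset of $\Lambda^c$ into cells. Then $\delta(C)\approx0$ for every cell
$C$ disjoint from $\Lambda$.
\end{lemma}

\begin{proof}
Two cells $C,C'$ of equal size can be completed to $s$-sets by the same further
cells, chosen outside $\Lambda\cup C\cup C'$. There is room because
$n-h-4\ell\geq s$. Subtracting the two sums gives $\delta(C)\approx\delta(C')$. If
$\ell=1$, all cells have equal size, so $s\,\delta(C)\approx0$ and we are done.

If $s\geq7\ell$, choose $C$ to maximize $\|\delta(C)\|$, and put
$m=\lfloor(s-\ell)/|C|\rfloor\geq3$. Then $\ell\leq s-m|C|<3\ell$. So an $s$-set
splits into $m$ cells of size $|C|$ and at most two more cells. It follows that
$m\|\delta(C)\|\leq2\|\delta(C)\|+O(\eta)$, whence $\|\delta(C)\|=O(\eta)$.
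\end{proof}

We first prove commutativity. Put $\kappa(C)=[z_C^az_C^b-z_C^bz_C^a]$. If $S$ is an
$s$-set partitioned into cells, Eq.~\eqref{eq:decoder} gives
\[
 \sum_{C\subseteq S}\kappa(C)=[z_S^az_S^b-z_S^bz_S^a]\approx0 .
\]
By Lemma~\ref{lem:cancel}, $\kappa(C)\approx0$ for every cell. Now let $g$ be a
monomial of degree at most $2k-2$ involving only the cell $C$. Using
Eq.~\eqref{eq:total} twice, we find
\[
 [z_C^az_C^bg]\approx[z_C^b(1-z_{C^c}^a)g]\approx[(1-z_{C^c}^b)(1-z_{C^c}^a)g].
\]
Exchange $a$ and $b$ and subtract to obtain
\[
 [(z_C^az_C^b-z_C^bz_C^a)g]\approx-\sum_{D\subseteq C^c}\kappa(D)*[g]\approx0 .
\]
Thus any two adjacent factors in $H_C^{a_1}\cdots H_C^{a_r}\Psi$ can be exchanged,
up to $\approx$. From now on we treat all the variables as commuting.

\begin{lemma}\label{lem:adjoint}
Let $f,g$ be monomials with $\deg f+\deg g<2k$. Suppose that $C$ and the cells of
$f$ and $g$ are pairwise equal or disjoint. Then
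\[
 \langle[z_C^af],[g]\rangle\approx\langle[f],[z_C^ag]\rangle .
\]
\end{lemma}

\begin{proof}
We use induction on the degree $r$ of $fg$ in the variables at $C$. If $r=0$, choose
a window of $C$ disjoint from $\Lambda(f)\cup\Lambda(g)$. The claim follows from
Eq.~\eqref{eq:fresh}, since the representative~\eqref{eq:rep} is self-adjoint.

Let $r\geq1$. Write $f=\alpha(z_C)f_0$ and $g=\beta(z_C)g_0$, where $\alpha,\beta$
are monomials in the tuple $z_C=(z_C^1,\dots,z_C^k)$ and $f_0,g_0$ do not involve
$C$. Put $\Lambda=\Lambda(f_0)\cup\Lambda(g_0)$. For any cell $D$ disjoint from
$\Lambda$, define
\[
 \delta(D)=\big\langle[z_D^a\alpha(z_D)f_0],[\beta(z_D)g_0]\big\rangle
          -\big\langle[\alpha(z_D)f_0],[z_D^a\beta(z_D)g_0]\big\rangle .
\]
Let $S\subseteq\Lambda^c$ be an $s$-set partitioned into cells. The same expression
with $z_S$ in place of $z_D$ is $\approx0$, by Eq.~\eqref{eq:decoder} and the
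self-adjointness of $P_S^a$. Expand its $r+1$ sums over the cells of $S$. Each
resulting term has the form
\[
 \langle[z_D^af'],[g']\rangle-\langle[f'],[z_D^ag']\rangle,
 \qquad\deg f'+\deg g'=\deg f+\deg g .
\]
If all $r+1$ variables lie at $D$, the term is $\delta(D)$. Otherwise $f'g'$ has
degree less than $r$ at $D$, and the term is $\approx0$ by induction. Hence
$\sum_{D\subseteq S}\delta(D)\approx0$. Lemma~\ref{lem:cancel} gives
$\delta(C)\approx0$, which is the claim.
\end{proof}

\runin{The distribution of locations}
Fix the partition $\cP$. For each map $x:[k]\to\cP$ define
\[
 \psi_x=[z^1_{x_1}z^2_{x_2}\cdots z^k_{x_k}].
\]
These vectors are nearly orthogonal. Indeed, suppose that $x_a=C$ and $y_a=D\neq C$.
Choose disjoint windows $U$ of $C$ and $U'$ of $D$. By the no-cloning relation in
Eq.~\eqref{eq:X},
\[
 [z_C^az_D^a]\approx
 (X_U^a-X^a_{U\setminus C})(X_{U'}^a-X^a_{U'\setminus D})\Psi\approx0 .
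\]
The inner product $\langle\psi_x,\psi_y\rangle$ involves $2k$ variables, so
Lemma~\ref{lem:adjoint} allows us to move them between its two arguments one at a
time. If $g$ is the product of the other $2k-2$ variables, we obtain
\begin{align}\label{eq:orth}
 \langle\psi_x,\psi_y\rangle\approx\langle[g],[z_C^az_D^a]\rangle\approx0 .
\end{align}

Let $S$ be an $s$-set that is a union of cells of $\cP$.
Equations~\eqref{eq:fresh}--\eqref{eq:decoder} give
\[
 \Psi\approx\sum_x\psi_x,\qquad
 \prod_{a\in I}P_S^a\Psi\approx
 \sum_{x:\;x_a\subseteq S\ \forall a\in I}\psi_x,\qquad
 v^a(C)\approx\sum_{x:\;x_a=C}\psi_x .
\]
The first relation and Eq.~\eqref{eq:orth} imply
$\langle\Psi,\psi_x\rangle\approx\|\psi_x\|^2$ and $\sum_x\|\psi_x\|^2\approx1$.
Choose $x$ with probability proportional to $\|\psi_x\|^2$, or arbitrarily if all
these numbers vanish. In either case the probability of $x$ is
$\approx\langle\Psi,\psi_x\rangle$. Taking the inner product of $\Psi$ with the
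second and third relations gives Eqs.~\eqref{eq:joint} and~\eqref{eq:marg}. This
proves Proposition~\ref{prop:rigid}. \qed

\end{document}
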